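# Beyond 1 − 1/e for Sums of Nondecreasing M♮-Concave Functions under Matroid and Polymatroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a sum of $m$ nondecreasing M$^\natural$-concave functions, each normalized and given by its own value oracle, over a matroid or an integral polymatroid. Shioura (2009) obtained the ratio $1-1/e$ by rounding a concave relaxation. We show that the same relaxation can be rounded in randomized polynomial time with expected ratio $1-1/e+\Omega\big(1/(\sqrt m\log^9(2m))\big)$. The gain does not depend on the size of the ground set, the ranks, or the function values. It is optimal up to logarithmic factors: unless NP $\subseteq$ BPP, no polynomial-time algorithm gains more than $O(\sqrt{\log m/m})$ for $m\ge2$. The proof combines a stability theorem for the correlation gap of M$^\natural$-concave functions with a rounding procedure that reveals a random base gradually and adjusts a second, fractional base in response.

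*Keywords:* Discrete convexity; submodular maximization; polymatroid; correlation gap.

## 1. Introduction

### 1.1. *Main Results*

Let $N$ be a set of $n$ elements. A function $f:2^N\to\mathbb R$ is *M$^\natural$-concave* if for all $X,Y\subseteq N$ and $i\in X\setminus Y$,
$$f(X)+f(Y)\le\max\Big\{f(X-i)+f(Y+i),\ \max_{j\in Y\setminus X}\big[f(X-i+j)+f(Y+i-j)\big]\Big\}.$$
Such functions are submodular, and a single one can be maximized exactly over a matroid [15]. Sums of arbitrarily many of them include all coverage functions, for which $1-1/e$ is the best possible ratio unless P = NP [11]. This paper asks how the achievable ratio depends on the number of summands.

We consider the problem
$$\text{(P)}\qquad\text{Maximize } f(X)=\sum_{k=1}^m f_k(X)\qquad\text{subject to } X\text{ independent in }\mathcal M,$$
where each $f_k$ is nondecreasing and M$^\natural$-concave with $f_k(\emptyset)=0$. The matroid $\mathcal M$ is loopless and given by a membership oracle. Each $f_k$ is given by an oracle with rational values, and running times may depend polynomially on their encoding length.

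Let $\overline P(\mathcal M)$ be the matroid polytope. The concave closure $\overline f_k(x)$ is the maximum of $\mathbb E f_k(B)$ over random sets $B$ with marginal vector $x$. We write REL for the optimal value of the relaxation
$$\text{(RP)}\qquad\text{Maximize }\sum_{k=1}^m\overline f_k(x)\qquad\text{subject to }x\in\overline P(\mathcal M).$$
Building on the pipage rounding of [1,6], Shioura proved the following.

**Theorem 1.1 ([18]).** *For every $\varepsilon>0$, solving (RP) and applying pipage rounding gives a $(1-1/e-\varepsilon)$-approximation for (P) in polynomial time. For integer-valued functions one may take $\varepsilon=0$.*

We improve this ratio for every $m$. Put
$$\kappa_m=\frac1{\sqrt m\,\log^9(2m)}.$$

**Theorem 1.2.** *There are an absolute constant $c>0$ and a randomized polynomial-time algorithm for (P) whose output $X$ satisfies*
$$\mathbb E f(X)\ge\Big(1-\frac1e+c\,\kappa_m\Big)\mathrm{REL}.$$

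The exponent $1/2$ cannot be improved, under a standard assumption.

**Theorem 1.3.** *There is an absolute constant $C$ with the following property. Unless NP $\subseteq$ BPP, for no fixed $m\ge2$ does (P) have a randomized polynomial-time algorithm with expected ratio $1-1/e+C\sqrt{\log m/m}$. This holds even if $\mathcal M$ is a partition matroid and each $f_k$ is the rank function of a partition matroid.*

Theorem 1.2 has two ingredients. The first is a stability theorem (Theorem 3.1). If the usual analysis of $f_k$ has slack $\sigma$, then $f_k$ can be replaced, at a loss of $O(\sigma)$, by a sum of unit-demand functions with disjoint supports. Linear dependence on $\sigma$ is needed to preserve the exponent. The second is a rounding procedure for the resulting objective under an arbitrary matroid constraint (Theorem 4.1).

### 1.2. *Extension*

Let $u\in\mathbb Z_+^N$, and let $P\subseteq[\mathbf 0,u]_{\mathbb Z}$ be an integral polymatroid with a membership oracle. Let $h_1,\dots,h_m:[\mathbf 0,u]_{\mathbb Z}\to\mathbb Q$ be nondecreasing M$^\natural$-concave functions on the integer lattice [15], with $h_k(\mathbf 0)=0$, each given by a value oracle. Consider
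$$\text{(GP)}\qquad\text{Maximize }\sum_{k=1}^m h_k(x)\qquad\text{subject to }x\in P.$$

**Theorem 1.4.** *(GP) has a randomized algorithm with expected ratio $1-1/e+\Omega(\kappa_m)$. Its running time is polynomial in $n$, $m$, $\log\|u\|_\infty$, and the encoding length of the values.*

**Application to combinatorial auctions.** Welfare maximization in a multi-unit auction is an instance of (GP) in which different bidders have disjoint sets of variables [18, Section 1.2]. M$^\natural$-concavity is preserved by adding functions of disjoint variables. So the $k$-th summands of all bidders can be merged into one.

**Corollary 1.5.** *Suppose that each bidder's valuation is a sum of at most $m$ normalized nondecreasing M$^\natural$-concave functions, each with a value oracle. Then multi-unit welfare maximization has a randomized polynomial-time algorithm with expected ratio $1-1/e+\Omega(\kappa_m)$, for any number of bidders.*

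### 1.3. *Organization of the paper*

Section 2 collects tools, and Section 3 proves the stability theorem. Section 4 describes the rounding procedure, and Section 5 completes its analysis. Theorems 1.2 and 1.4 are derived in Section 6. Theorem 1.3 is proved in Section 7.

**Remark 1.6.** The ratio $1-1/e$ is now known for all nondecreasing submodular functions over a matroid [7]. Up to an arbitrarily small constant loss, it is also known deterministically [5], and over polymatroids for functions with diminishing returns [10,19]. Better ratios are known for bounded curvature [22].

Two results are closest to ours. Husić, Koh, Loho and Végh [14] showed that Shioura's algorithm attains the smallest correlation gap of the summands. This can be arbitrarily close to $1-1/e$ for every $m$. For a *cardinality* constraint, the theorem of Soma and Yoshida [20, Theorem 2], applied to each summand in turn, gives $1-1/e+1/(em)-\varepsilon$. In that special case their bound is better than ours for small $m$ and weaker for large $m$. We know of no earlier gain depending only on $m$ for general matroid constraints and $m\ge2$.

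**Remark 1.7.** Several ideas are borrowed. The differential inequality for Poisson sampling is from [6]. Concavity of the Poisson extension was proved for sums of matroid rank functions in [9]. The ultrametric structure of M$^\natural$-concave functions is classical; see [13]. We use the log-concavity of matroid base polynomials [3], and revealing a base element by element is a localization scheme in the sense of [8]. Gains of order $1/\sqrt{\text{degree}}$ over a random assignment are known for certain constraint satisfaction problems [4]. Theorem 1.3 combines a test in the style of Feige [11] with random sparsification as in Trevisan [23].

## 2. Preliminaries

### 2.1. *Notation and pipage rounding*

We write $a\lesssim b$ for $a\le Cb$ with an absolute constant $C$. Constants in $O(\cdot)$ are also absolute. We put $f(S\mid R)=f(S\cup R)-f(R)$ and $x(A)=\sum_{i\in A}x_i$. For a matrix $Q$, we put $Q[A]=\chi_A^\top Q\chi_A$. The base polytope is $\overline B(\mathcal M)$.

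A *Poisson sample* of intensity $y\in\mathbb R_+^N$ contains each $i$ independently with probability $1-e^{-y_i}$. Let $G_f(y)$ be the expectation of $f$ on this sample. If $f$ is nondecreasing, its multilinear extension is at least $G_f$ on $[0,1]^N$.

**Theorem 2.1 ([7]).** *Let $f$ be nondecreasing and submodular. Given $x\in\overline P(\mathcal M)$, randomized pipage rounding finds in polynomial time an independent set whose expected value is at least the multilinear extension of $f$ at $x$.*

### 2.2. *M♮-concave functions*

Let $f$ be nondecreasing and M$^\natural$-concave. For $R\subseteq N$, put
$$a_R(i,j)=f(i\mid R)-f(i\mid R+j).$$
This is symmetric, and $0\le a_R(i,j)\le a_R(i,i)=f(i\mid R)$. We also have
$$a_R(i,j)\ge\min\{a_R(i,l),a_R(j,l)\}.$$
For distinct $i,j,l\notin R$, this is the exchange axiom for $R+i+j$ and $R+l$. The other cases are immediate.

Thus, for each $\theta\ge0$, the relation $a_R(i,j)>\theta$ is an equivalence relation on $\{i: f(i\mid R)>\theta\}$. Let $\mathcal L(R,\theta)$ be its set of classes. Then
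$$a_R=\int_0^\infty\sum_{L\in\mathcal L(R,\theta)}\chi_L\chi_L^\top\,d\theta,\qquad \partial_iG_f=\mathbb E\,a_R(i,i),\qquad \partial_i\partial_jG_f=-\mathbb E\,a_R(i,j),\tag{2.1}$$
where the expectations are over the Poisson sample $R$. In particular, $G_f$ is concave.

### 2.3. *Weighted base distributions*

A *weighted base distribution* selects a base $B$ with probability proportional to $\prod_{i\in B}\lambda_i$, for some positive $\lambda$. For $y\in\overline B(\mathcal M)$, let $\mu_y$ be the maximum-entropy distribution on bases with marginals $y$. It is a weighted base distribution of the matroid defined by the minimal face containing $y$.

**Theorem 2.2 ([2,3,21]).** *For a weighted base distribution, the function $\xi\mapsto\log\mathbb E\prod_{i\in B}\xi_i$ is concave on the positive orthant [3]. The distribution can be sampled within total variation distance $\eta$ in time polynomial in the input size and $1/\eta$ [2]. Weights approximating $\mu_y$ within distance $\eta$ can be computed in randomized time polynomial in the same parameters [2,21].*

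Let $y$ be the marginal vector of a weighted base distribution. We call $Q=\operatorname{diag}(y)-\operatorname{Cov}(\chi_B)$ its *defect*. This is minus the Hessian at $\mathbf 1$ of the function in Theorem 2.2. Hence
$$0\preceq Q\preceq\operatorname{diag}(y),\qquad Q_{ii}=y_i^2,\qquad Q\mathbf 1=y,\qquad \sum_i\frac{(Q\xi)_i^2}{y_i}\le\xi^\top Q\xi.\tag{2.2}$$
Coordinates with zero marginal are omitted from such sums.

**Lemma 2.3.** *For $A\subseteq N$, define $h$ by $\mathbb E\,2^{-|B\cap A|}=(1-h)e^{-y(A)/2}$. Then $h\ge0$. If $y(A)\le3$ and $0<\beta\le1/2$, then*
$$Q[A]\lesssim(h+\beta)\log^4(1/\beta).$$

**Proof.** Let $h(a)=1-e^{ay(A)}\,\mathbb E(1-a)^{|B\cap A|}$. The function $\log(1-h(a))$ is concave on $[0,1)$, and its value and derivative vanish at $0$. So $0\le h(a)\le h(1/2)=h$ on $[0,1/2]$. Also $h''(0)=Q[A]$.

Theorem 2.2 gives $\mathbb E\,2^{|B\cap A|}\le e^{y(A)}$. Thus, if $y(A)\le 3$, then $h(a)=O(1)$ on the complex unit disc. Its Taylor polynomial of degree $D=O(\log(1/\beta))$ therefore approximates it within $O(\beta)$ on $[0,1/2]$. Apply Markov's inequality for the derivative of a polynomial twice. □

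**Lemma 2.4.** *Suppose that $\|\theta\|_\infty\le\eta\le1$ and $\sum_iy_i\theta_i^2\le\eta^2$. There is a vector $r$ such that $\Delta=\operatorname{diag}(y)\theta-Q\theta-r$ satisfies*
$$y\pm2\Delta\in\overline B(\mathcal M),\qquad\sum_i r_i^2/y_i\lesssim e^{-1/(4\eta)}.$$
*If $\theta$ is supported on a direct summand of $\mathcal M$, so is $r$.*

**Proof.** Let $Z=\theta^\top(\chi_B-y)$, and let $\bar Z$ be $Z$ clipped to $[-1/4,1/4]$. By Theorem 2.2,
$$\log\mathbb Ee^{\pm Z/\eta}\le\sum_iy_i\big(e^{\pm\theta_i/\eta}-1\mp\theta_i/\eta\big)\le1.$$
Hence $\mathbb E(Z-\bar Z)^2\lesssim e^{-1/(4\eta)}$.

Put $r=\mathbb E[(\chi_B-y)(Z-\bar Z)]$, so that $\Delta=\mathbb E[(\chi_B-y)\bar Z]$. The functions $1\pm2(\bar Z-\mathbb E\bar Z)$ are probability densities, and the corresponding marginal vectors are $y\pm2\Delta$. The bound on $r$ follows from the Cauchy–Schwarz inequality and $\operatorname{Cov}(\chi_B)\preceq\operatorname{diag}(y)$. The last statement holds because $B$ is independent across direct summands. □

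Now fix $J\subseteq N$, and reveal each element of $B\cap J$ at an independent exponential time of mean one. Given the history up to time $t$, the hidden part of $B$ again has a weighted base distribution: contract the revealed elements and multiply the weights on $J$ by $e^{-t}$. Let $y^t$ and $Q^t$ be its marginal vector and defect. An element $j\in J$ is revealed at rate $y^t_j$, and then $y^t$ drops by
$$q_j=Q^t\chi_j/y^t_j.$$
By (2.2), $\sum_jy^t_j\,q_j(A)^2\le Q^t[A]$.

**Lemma 2.5.** *For $A\subseteq J$, the process $e^ty^t(A)$ is a martingale, and*
$$\operatorname{Var}\big(e^ty^t(A)\big)\le(e^t-1)Q^0[A],\qquad\mathbb E\,Q^t[A]\le Q^0[A].$$

**Proof.** Hidden elements of $A$ are revealed at rate one, which gives the martingale property. Let $V(t)$ be the variance. The conditional expected number of ordered pairs of distinct hidden elements in $A$ is $y^t(A)^2-Q^t[A]$. Its mean decays as $e^{-2t}$, so $e^{2t}\,\mathbb EQ^t[A]=Q^0[A]+V(t)$. Summing squared jumps gives $V'\le Q^0[A]+V$. Both bounds follow. □

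## 3. A Stability Theorem for M♮-Concave Functions

A *unit-demand function* has the form $S\mapsto\max_{i\in S}c_i$ with $c_i\ge0$, and has value $0$ at $\emptyset$. Its support is $\{i:c_i>0\}$.

In this section $f$ is a single nondecreasing M$^\natural$-concave function with $f(\emptyset)=0$. Let $B$ be a random set with distribution $\lambda$, and put
$$x=\mathbb E\chi_B,\qquad\omega=\mathbb Ef(B),\qquad\sigma=G_f(x)-(1-1/e)\omega.$$
Split each element $i$ into *copies* $(i,B')$ of mass $\lambda_{B'}$, one for each set $B'\ni i$ in the support of $\lambda$. We also write $x$ for the masses of the copies. We evaluate $f$ on a set of copies by projecting it to $N$.

**Theorem 3.1.** *We have $\sigma\ge0$. There are a random number $\nu\ge0$ and a random function $c$ on sets of copies such that:*

*(i) $c$ is a sum of unit-demand functions with disjoint supports, each of mass at most one;*

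*(ii) $c(S)\le f(S)+\nu$ for every $S$;*

*(iii) $\mathbb E\nu\lesssim\sigma$ and $\mathbb E\sum_ix_i\,c(\{i\})\ge\omega-O(\sigma)$.*

We first show that a typical class of Section 2.2 meeting $B$ contains exactly one element of $B$ and one element of an independent sample $B'$. We then show that this pairing hardly depends on $R$. Finally we remove $R$.

### 3.1. *Moments of the classes*

Let $\Gamma(s,t)=\mathbb E\,G_f(sx+t\chi_B)$. Submodularity gives $\sum_ix_if(i\mid R)\ge\omega-f(R)$ for every $R$, so $\partial_s\Gamma\ge\omega-\Gamma$. It also gives $\Gamma(0,t)\ge(1-e^{-t})\omega$.

In particular, $e^s[\Gamma(s,0)-(1-e^{-s})\omega]$ is nondecreasing, and $\sigma\ge0$. Concavity gives $\Gamma(s,t)\le\Gamma(s+t,0)$. Therefore
$$0\le\Gamma(s,t)-(1-e^{-s-t})\omega\le e\sigma\qquad(s+t\le1).\tag{3.1}$$

Draw $(s,t)$ from a fixed smooth density with compact support in $(0,1/200)^2$. Draw $B,B'$ independently from $\lambda$, and let $R$ be a Poisson sample of intensity $sx+t\chi_B$. For a class $L$, put
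$$X=x(L),\qquad Y=|B\cap L|,\qquad Y'=|B'\cap L|.$$
For a function $\Phi$ of these numbers, write
$$[\![\Phi]\!]=\mathbb E\int_0^\infty\sum_{L\in\mathcal L(R,\theta)}\Phi\,d\theta.$$
By (2.1), the five quantities below are, up to sign, the mean first and second derivatives of $\Gamma$. Integration by parts and (3.1) give
$$[\![X]\!],\ [\![Y]\!],\ [\![X^2]\!],\ [\![XY]\!],\ [\![Y^2]\!]\ =\ \omega\,\mathbb Ee^{-s-t}+O(\sigma).\tag{3.2}$$

Let $\nu_R(S)=\sum_{i\in S}f(i\mid R)-f(S\mid R)$. This is nonnegative and nondecreasing in $S$. Since $f(S\mid R)\ge f(S)-f(R)$, (3.1) and (3.2) imply
$$\mathbb E\nu_R(B)+\mathbb E\nu_R(B')\lesssim\sigma.\tag{3.3}$$
Add the elements of $B'$ one at a time. The marginal value of $i$ is then at most $f(i\mid R)-a_R(i,j)$ for each earlier $j$. Hence $[\![(Y'-1)^+]\!]\le\mathbb E\nu_R(B')\lesssim\sigma$.

By (3.2), each of $[\![Y(Y-1)]\!]$, $[\![(X-Y)^2]\!]$ and $[\![Y(X-1)]\!]$ is $O(\sigma)$. The first two give $[\![(X^2+Y^2)1_{Y\ge2}]\!]\lesssim\sigma$. The third then gives $[\![(X-1)1_{Y=1}]\!]=O(\sigma)$.

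Given $B$ and $R$, the mean of $Y'$ is $X$. Since $|Y'-1|=2(Y'-1)^+-(Y'-1)$, we get $[\![\,|Y'-1|\,1_{Y=1}]\!]\lesssim\sigma$. Together these bounds yield
$$\Big[\!\!\Big[Y\big(1_{(Y,Y')\ne(1,1)}+(X+Y-4)^+\big)\Big]\!\!\Big]\lesssim\sigma.\tag{3.4}$$

### 3.2. *A matching that does not depend on the sample*

For fixed $s,t,B$, define
$$d_R(i,j)=f(i\mid R+j)+f(j\mid R+i),\qquad d(i,j)=\mathbb E_R\,d_R(i,j),\qquad\tilde f(j)=\mathbb E_Rf(j\mid R).$$
The *cost* of a matching between $B$ and $B'$ is the sum of $d$ over its pairs, plus the sum of $\tilde f$ over the unmatched elements of $B$.

**Lemma 3.2.** *The minimum cost has expectation $O(\sigma)$.*

**Proof.** Fix $s,t,B,B'$ and $j\in B$. Put $\varphi=f(j\mid R)$. For $\theta<\varphi$, let $L_\theta$ be the class of $j$. Call $\theta$ *good* if this class has $Y=Y'=1$, and let $b(R)$ be the measure of the other values $\theta\in[0,\varphi)$. Put
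$$\varepsilon_j=\mathbb E_R\Big[b(R)+\int_0^\varphi(X+Y-4)^+d\theta\Big],$$
where $X,Y$ refer to $L_\theta$. By (3.4), $\mathbb E\sum_{j\in B}\varepsilon_j\lesssim\sigma$.

Choose $\mu$ with $\Pr[\varphi\ge\mu]\ge0.9$ and $\Pr[\varphi\le\mu]\ge0.1$, and put $Z=(\varphi-\mu)^+$. Apply the Efron–Stein inequality to the decreasing events $\{Z>a\}$ and integrate over $a>0$. Adding $l$ to $R$ lowers $Z$ by $\min\{Z,a_R(j,l)\}$, so we obtain
$$0.1\,\mathbb EZ\le\mathbb E\int_0^Z(sX+tY)\,d\theta\le0.02\,\mathbb EZ+\varepsilon_j/200.$$
Thus $\mathbb EZ\le\varepsilon_j$. If $\mu\le100\varepsilon_j$, leave $j$ unmatched. Then $\tilde f(j)\lesssim\varepsilon_j$.

Suppose that $\mu>100\varepsilon_j$. The event $\{\varphi\ge\mu,\ b(R)<\mu/2\}$ has probability at least $0.88$. On this event the good values have measure more than $\mu/2$. Their classes are nested, so they all contain the same element $i(R)$ of $B'$. Let $p_i$ be the probability that the event holds with $i(R)=i$.

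For $J\subseteq B'$, define
$$\psi_J(R)=\min\Big\{\varphi,\ \min_{i\in J}f(j\mid R+i)\Big\}.$$
This is a nonincreasing function of $R$. It equals the measure of the values $\theta<\varphi$ with $L_\theta\cap J=\emptyset$. Hence $\min\{\psi_J,\psi_{B'\setminus J}\}=\psi_{B'}\le b(R)$, and Harris's inequality gives
$$\Pr[\psi_J\ge a]\,\Pr[\psi_{B'\setminus J}\ge a]\le\Pr[b(R)\ge a].\tag{3.5}$$
With $a=\mu/2$, this shows $p(B'\setminus J)\,p(J)\le0.02$. Averaging over $J$ gives $\sum_{i\ne i'}p_ip_{i'}\le0.08$. So some $j^*\in B'$ has $p_{j^*}>1/2$. Match $j$ to $j^*$.

With probability more than $1/2$, some class containing $j^*$ meets $B$ exactly in $\{j\}$. The classes containing $j^*$ form a chain, so this cannot hold for two different $j$. Thus we have a matching.

Integrating (3.5) over $a\in(0,\mu/2)$ with $J=\{j^*\}$ gives $\mathbb E\min\{\psi_{\{j^*\}},\mu/2\}\le2\varepsilon_j$. Since $\psi_{\{j^*\}}\le2\min\{\psi_{\{j^*\}},\mu/2\}+Z$, it follows that
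$$\mathbb E_Rf(j\mid R+j^*)\lesssim\varepsilon_j.$$
Finally, $d(j,j^*)=2\,\mathbb E_Rf(j\mid R+j^*)+\tilde f(j^*)-\tilde f(j)$. The cost is therefore at most
$$O\Big(\sum_{j\in B}\varepsilon_j\Big)+\sum_{i\in B'}\tilde f(i)-\sum_{j\in B}\tilde f(j).$$
Its expectation is $O(\sigma)+[\![X]\!]-[\![Y]\!]=O(\sigma)$. □

### 3.3. *Proof of Theorem 3.1*

Fix $s,t,B$, and take a minimum-cost matching for each $B'$. For $j\in B$, let $A_j$ consist of the copies $(i,B')$ matched to $j$. These sets are disjoint, and $x(A_j)\le1$. The cost averaged over $B'$ is
$$\mathcal C=\sum_{j\in B}\Big[\sum_{i\in A_j}x_i\,d(i,j)+(1-x(A_j))\tilde f(j)\Big],$$
and $\mathbb E\,\mathcal C\lesssim\sigma$.

Write $R$ as a union of independent Poisson samples $R^j$ $(j\in B)$ and a remainder, where $R^j$ has intensity $sx$ on $A_j$ plus $t$ on $j$. Its total intensity is $\tau_j=sx(A_j)+t<1/2$. Let $w_j$ be the mean of $f(j\mid R)$ when the part $R^j$ is omitted. Define
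$$c(S)=\sum_{j\in B}\ \max_{i\in S\cap A_j}\big(w_j-2d(i,j)\big)^+,\qquad\nu=2\,\mathbb E_R\,\nu_R(B).$$
Property (i) is clear.

To prove (ii), assign each $j\in B$ independently and uniformly to side 1 or side 2. Construct sets $R_1,R_2$, both containing the remainder, as follows. The set on the side of $j$ receives a version of $R^j$ in which the probability of each nonempty outcome is doubled. The other set receives nothing from $R^j$. Then each of $R_1,R_2$ is distributed as $R$.

By monotonicity, it suffices to consider $S=\{i_j:j\in J\}$ with $J\subseteq B$ and $i_j\in A_j$. Split $J=J_1\cup J_2$ and $S=S_1\cup S_2$ by sides. Submodularity gives
$$f(S)\ge f(S_1\mid S_2\cup R_2)+f(S_2\mid S_1\cup R_1).$$
Replacing each $i_j$ by $j$, we find
$$\begin{aligned}f(S_2\mid S_1\cup R_1)&=f(S\mid R_1)-f(S_1\mid R_1)\\&\ge f(J\mid R_1)-f(J_1\mid R_1)-\sum_{j\in J}d_{R_1}(i_j,j)\\&\ge\sum_{j\in J_2}f(j\mid R_1)-\nu_{R_1}(B)-\sum_{j\in J}d_{R_1}(i_j,j).\end{aligned}$$
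Given that $j$ is on side 2, the mean of $f(j\mid R_1)$ is $w_j$. Add the symmetric inequality and take expectations. This gives $f(S)\ge\sum_{j\in J}(w_j-2d(i_j,j))-\nu$, which proves (ii).

For (iii), (3.3) bounds $\mathbb E\nu$. Separating the event $R^j=\emptyset$ and using a union bound on its complement gives
$$\tilde f(j)\le e^{-\tau_j}w_j+s\sum_{i\in A_j}x_i\,d(i,j).$$
Also $x(A_j)e^{\tau_j}\ge e^{s+t}-O(1-x(A_j))$. Hence
$$\sum_ix_i\,c(\{i\})\ge\sum_jx(A_j)w_j-2\mathcal C\ge e^{s+t}\sum_{j\in B}\tilde f(j)-O(\mathcal C).$$
The expectation of the right side is at least $\mathbb E[e^{s+t}(\omega-\Gamma(s,t))]-O(\sigma)$. By (3.1), this is at least $\omega-O(\sigma)$. □

## 4. The Rounding Procedure

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let $c$ be an explicit sum of unit-demand functions such that each element lies in at most $m$ supports. Let $\hat x\in\overline P(\mathcal M)$ give each support mass at most one. Then one can find in randomized polynomial time an independent set $S$ with*
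$$\mathbb E\,c(S)\ge(1-1/e+c_0\kappa_m)\sum_i\hat x_i\,c(\{i\}).$$

Normalize the last sum to $1$, and put
$$\gamma=m^{-1/2},\qquad\beta=c_0\kappa_m,\qquad\ell=\log(1/\beta),\qquad\delta=\frac1{32\ell},\qquad\varepsilon=\delta+\frac{\ell^9\beta}{\gamma}.$$
Then $\varepsilon\to0$ as $c_0\to0$, uniformly in $m$.

The algorithm generates several candidates and returns the best. Throughout Sections 4 and 5 we assume that
$$\text{the expected value of the output is less than }1-1/e+\beta,\tag{4.1}$$
and we derive a contradiction for small $c_0$. Numerical precision is discussed in Section 6.2.

### 4.1. *Preprocessing*

Decompose each unit-demand function into its level sets. This gives
$$c(S)=\sum_pw_p\,1[S\cap A_p\ne\emptyset],\qquad\sum_pw_p\,\hat x(A_p)=1.$$
We call the indices $p$ *points*. The points from one unit-demand function form a *group*, and their sets are nested. Write $G(x)=\sum_pw_p(1-e^{-x(A_p)})$. We will discard some points. This only lowers the objective, and all later sums range over the retained points.

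The first candidate is the pipage rounding of $\hat x$. Since $1-e^{-a}-(1-1/e)a\gtrsim a(1-a)$ on $[0,1]$, (4.1) gives
$$\sum_pw_p\,\hat x(A_p)\big(1-\hat x(A_p)\big)\lesssim\beta.$$
Discard the points with $\hat x(A_p)<3/4$. Now $\sum_pw_p=1+O(\beta)$ and $G(\hat x)\ge1-1/e-O(\beta)$.

Approximate $1-e^{-a}$ on $[0,n]$ within $\beta$ by a rational piecewise linear concave function whose slopes are within a factor two of $e^{-a}$. By linear programming, find a maximizer $x\in\overline B(\mathcal M)$ of the resulting approximation of $G$. Also find a supergradient $g$ at $x$ such that $x$ maximizes $g^\top x$ over $\overline B(\mathcal M)$.

The pipage rounding of $x$ is the second candidate. By (4.1) and the choice of $x$,
$$\sum_pw_p\big(e^{-x(A_p)/2}-e^{-\hat x(A_p)/2}\big)^2=2G\Big(\frac{x+\hat x}2\Big)-G(x)-G(\hat x)\lesssim\beta.$$
So the points with $x(A_p)\notin[1/2,2]$ have total weight $O(\beta)$. Discard them too.

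Let $b_i$ be $g_i$ rounded up to a power of two, with $b_i=0$ if $g_i=0$, and put $\pi_i=b_ix_i$. The bounds on the slopes give the last two of the following properties:
$$\tfrac12\le x(A_p)\le2,\qquad G(x)\ge1-\tfrac1e-O(\beta),\qquad\sum_{p:\,i\in A_p}w_p\lesssim b_i,\qquad\pi(N)\lesssim1.\tag{4.2}$$

A *block* is the set of all elements with a given value of $b_i$. All upper level sets of $g$ are tight at $x$. We may therefore replace $\mathcal M$ by the corresponding direct sum of minors, one on each block. Its bases are bases of the original matroid, and its base polytope contains $x$. We also delete the elements with $x_i=0$.

### 4.2. *The procedure*

We reveal a base $B\sim\mu_x$ as in Section 2.3, with $J=N$. Let $R$ be the revealed set and $y=y^t$ the marginal vector of the hidden part. We also maintain a vector $v\in\overline B(\mathcal M)$. Put
$$\rho_p=2^{-|R\cap A_p|},\qquad z_p=\rho_p\,e^{-(y(A_p)+v(A_p))/2},$$
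$$\operatorname{cost}(\Delta)=\sum_p\frac{w_p\rho_p\,\Delta(A_p)^2}{1+v(A_p)}+\gamma\sum_i\frac{b_i\Delta_i^2}{x_i+v_i}.$$
For each $j$, let $\Delta^j$ solve the concave quadratic program
$$\lambda_j=\max\Big\{\frac14\sum_{p:\,j\in A_p}w_pz_p\,\Delta(A_p)-C_1\operatorname{cost}(\Delta)\ \Big|\ v\pm2\Delta\in\overline B(\mathcal M)\Big\},\tag{4.3}$$
where $C_1$ is a large absolute constant. Note that $\lambda_j\ge0$ and $|\Delta^j_i|\le v_i/2$.

**Procedure** Reveal-and-Respond

**Step 1:** Draw $B\sim\mu_x$ and set $v:=x$.

**Step 2:** Reveal $B$ during the time interval $[0,1]$. When $j$ is revealed, set $v:=v-\Delta^j$. In addition, using fresh randomness, perform the *compensating move* $v:=v+\Delta^j$ at rate $y_j$. In both cases $\Delta^j$ is computed from the state just before the event.

**Step 3:** At time $0$ and after each event, draw $B'\sim\mu_v$. Record the pipage rounding of $(\chi_B+\chi_{B'})/2$ as a candidate.

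Let $\hat Q$ be the defect of $\mu_v$, and let $\phi(a)=\sqrt{1+a^2}-1$. Define
$$\mathcal E(t)=\beta+\sum_jy_j\lambda_j+\sum_pw_p\rho_p\Big[\big(e^ty(A_p)-x(A_p)\big)^2+\phi\big(v(A_p)-x(A_p)\big)+\hat Q[A_p]\Big],$$
$$N_t=\big\{i:\ b_i>0,\ \ y_i,v_i\in[x_i/2,2x_i]\big\}.$$

**Lemma 4.2.** *Under (4.1), we have*
$$\sum_pw_pQ^0[A_p]\lesssim\ell^4\beta,\qquad\int_0^1\mathbb E\,\mathcal E(t)\,dt\lesssim\ell^8\beta,\qquad\mathbb E\,\pi(N\setminus N_t)\lesssim t+\varepsilon.$$

**Proof.** Fix $p$, and write $A=A_p$, $q=q_j(A)$ and $d=\Delta^j(A)$. We have $q\le y(A)$ and $|d|\le v(A)/2$. By Taylor's theorem, revealing $j$ changes $z_p$ to
$$z_p\Big(1-\frac{\chi_A(j)}2\Big)\Big(1+\frac{q+d}2\Big)+O\Big(q^2+\frac{\rho_pd^2}{1+v(A)}\Big).$$
The compensating move changes it to $z_p(1-d/2)$, with an error of the same form.

Sum over $j$ with rates $y_j$, using $\sum_jy_jq_j(A)=y(A)$ and $\sum_{j\in A}y_jq_j(A)=Q^t[A]$. The main terms give the drift
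$$-\frac{z_p}4\Big(Q^t[A]+\sum_{j\in A}y_j\Delta^j(A)\Big).$$
So, if $C_1$ is large enough, the drift of $\sum_pw_pz_p$ is at most
$$-\sum_jy_j\big(\lambda_j+\operatorname{cost}(\Delta^j)\big)+O\Big(\sum_pw_pQ^t[A_p]\Big).\tag{4.4}$$

Let $h_p\ge0$ be the number in Lemma 2.3 for $\mu_v$ and $A_p$. Independent rounding of $(\chi_B+\chi_{B'})/2$ misses $A_p$ with probability at most $2^{-|B\cap A_p|-|B'\cap A_p|}$. Given the history, the mean of this bound is at most $z_p(1-h_p)$. By Theorem 2.1, (4.1) and (4.2), for every $t$,
$$\sum_pw_pz_p(0)-\mathbb E\sum_pw_pz_p(t)+\mathbb E\sum_pw_pz_p(t)h_p(t)\lesssim\beta.$$
At $t=0$, this and Lemma 2.3 give the first assertion. With (4.4) and Lemma 2.5, we then obtain
$$\mathbb E\int_0^1\sum_jy_j\big(\lambda_j+\operatorname{cost}(\Delta^j)\big)dt\lesssim\ell^4\beta,\qquad\mathbb E\sum_pw_pz_p(t)h_p(t)\lesssim\ell^4\beta.\tag{4.5}$$

The jumps of $v$ are symmetric, $\rho_p$ never increases, and $\phi''(a)=(1+a^2)^{-3/2}$. Hence the drift of
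$$\sum_pw_p\rho_p\,\phi\big(v(A_p)-x(A_p)\big)+\gamma\sum_i\pi_i\,\phi(v_i/x_i-1)$$
is at most $O(\sum_jy_j\operatorname{cost}(\Delta^j))$. By (4.5), this quantity has mean $O(\ell^4\beta)$ at all times. Also $\operatorname{Var}(e^ty_i)\lesssim tx_i^2$ by Lemma 2.5. The third assertion follows from Markov's inequality.

For the second assertion, Lemma 2.5 bounds the squared terms in $\mathcal E$, so only the terms $\hat Q[A_p]$ remain. If $y(A_p),v(A_p)\le3$, Lemma 2.3 gives $\rho_p\hat Q[A_p]\lesssim\ell^4(z_ph_p+\beta)$, and (4.5) applies. Otherwise $\hat Q[A_p]\le v(A_p)$ is at most a constant times the sum of the other two terms in the bracket. □

### 4.3. *The overlap kernel*

A *kernel* is a matrix indexed by $\{i:b_i>0\}$ that vanishes between different blocks. It acts by $(K\xi)_i=\sum_jK_{ij}x_j\xi_j$ on the space with inner product $(\xi,\xi')=\sum_ix_i\xi_i\xi'_i$. Products, adjoints, the order $\preceq$, and the norm $\|\cdot\|$ refer to this space and its operators. We write $K_i$ for row $i$, and put
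$$\operatorname{Tr}K=\sum_i\pi_iK_{ii},\qquad\langle K,K'\rangle=\sum_{i,j}\pi_ix_jK_{ij}K'_{ij}.$$
Thus $\operatorname{Tr}$ is the sum of the ordinary traces on the blocks, weighted by $b$. The norms $\|K\|_1=\operatorname{Tr}|K|$ and $\|K\|_2=\langle K,K\rangle^{1/2}$ satisfy the usual Hölder inequalities for Schatten norms.

Call a symmetric kernel $X$ *admissible* if
$$\|X\|\le1,\qquad\|X_i\|\le1,\qquad|X_{ij}|\le1\qquad\text{for all }i,j.$$
If $X$ is admissible, so is $X^2$. Let $\|K\|_U$ be the maximum of $\langle K,X\rangle$ over admissible $X$ supported on $U\times U$. This seminorm is nondecreasing in $U$ and additive over blocks.

For coefficients $\alpha=(\alpha_p)$, define a kernel by
$$W[\alpha]_{ij}=\frac1{b_i}\sum_{p:\ i,j\in A_p}w_p\alpha_p\qquad(b_i=b_j).$$
Then $\langle W[\alpha],X\rangle=\sum_pw_p\alpha_p\,(\chi_{A_p},X\chi_{A_p})$. The *overlap kernel* at time $t$ is
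$$H^t=W[\hat z(t)],\qquad\text{where}\quad\hat z_p(t)=\rho_p\exp\big(-(1+e^{-t})\,x(A_p)/2\big).$$
Note that $e^{-2}\rho_p\le\hat z_p\le\rho_p$.

**Lemma 4.3.** *Under (4.1), we have $\int_0^1\mathbb E\,\|H^t\|_{N_t}\,dt\lesssim\varepsilon\gamma$.*

**Proof.** Fix the state at time $t$ and an admissible $X$ supported on $N_t\times N_t$. For $j\in N_t$, let
$$\theta^j_i=\delta\,\frac{x_j}{y_j}\,\frac{x_i}{v_i}\,X_{ij}\quad(i\in N_t),$$
with all other coordinates zero. Apply Lemma 2.4 to $\mu_v$ with $\eta=4\delta$. It gives a feasible solution
$$\operatorname{diag}(v)\theta^j-\hat Q\theta^j-r^j$$
of (4.3), where $r^j$ is supported on the block of $j$ and $\sum_i(r^j_i)^2/v_i\lesssim\beta^2$.

We sum the objective values of these solutions with weights $y_j$. Since the cost is a positive semidefinite quadratic form, we may bound it separately on the three terms. Put
$$\mathcal R=\delta^2\langle H^t,X^2\rangle+\delta^2\gamma+\mathcal E(t),$$
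and note that $\langle H^t,X^2\rangle=\sum_pw_p\hat z_p\|X\chi_{A_p}\|^2$.

*The first term.* Its linear contribution is $\frac\delta4\langle W[z],X\rangle$. Replacing $z$ by $\hat z$ changes this by at most
$$\delta\sum_pw_p|z_p-\hat z_p|\,\|X\chi_{A_p}\|\lesssim\mathcal R,$$
because $\sum_pw_p(z_p-\hat z_p)^2/\rho_p\lesssim\mathcal E(t)$. Its cost is $O(\delta^2\langle H^t,X^2\rangle+\delta^2\gamma\|X\|_2^2)$, which is $O(\mathcal R)$.

*The second term.* For a set $A$, put $\xi_i=(\hat Q\chi_A)_i/v_i$ on $N_t$ and $\xi_i=0$ elsewhere. By (2.2), $\|\xi\|^2\le2\hat Q[A]$. Moreover $(\hat Q\theta^j)(A)=\delta(x_j/y_j)(X\xi)_j$. Therefore
$$\Big|\sum_{j\in A\cap N_t}y_j(\hat Q\theta^j)(A)\Big|\le\delta\|X\chi_A\|\sqrt{2\hat Q[A]},\qquad\sum_{j\in N_t}y_j(\hat Q\theta^j)(A)^2\le4\delta^2\hat Q[A].$$
Use these bounds for the sets $A_p$ and for singletons, where $\hat Q_{ii}=v_i^2$. Since $\sum_ib_iv_i=\pi(N)$, the linear contribution and the cost are both $O(\mathcal R)$.

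*The third term.* We have $r^j(A)^2\le v(A)\sum_{i\in A}(r^j_i)^2/v_i$ and $z_p\le e^{-v(A_p)/2}$. By (4.2), the linear contribution and the cost are both $O(\beta\sum_{j\in N_t}y_jb_j)=O(\beta)$.

The total objective value is at most $\sum_jy_j\lambda_j\le\mathcal E(t)$. So $\delta\langle H^t,X\rangle\lesssim\mathcal R$. Since $X^2$ is admissible,
$$\|H^t\|_{N_t}\lesssim\delta\|H^t\|_{N_t}+\delta\gamma+\mathcal E(t)/\delta.$$
For small $\delta$, the first term on the right can be absorbed on the left. Now apply Lemma 4.2. □

## 5. Fluctuation of the Overlap Kernel

We show that $H^t$ fluctuates too much to satisfy Lemma 4.3. This completes the proof of Theorem 4.1.

**Lemma 5.1.** *Let $S$ be a symmetric kernel with nonnegative entries, and let $a>0$. There are $d_i\in(0,1]$ with $d_i\sum_jS_{ij}x_jd_j\le a$ for all $i$, with equality whenever $d_i<1$.*

**Proof.** Apply Brouwer's theorem to the map $d_i\mapsto a/\max\{a,\sum_jS_{ij}x_jd_j\}$. □

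Let $\tau>0$ be a small absolute constant, to be fixed at the end. All implied constants below are independent of $\tau$. Choose $c_0$ so that $\varepsilon\le\tau^3$, and put $s=\tau\gamma$.

By Lemma 4.3, there are $t_0\in[0,\tau]$ and $t_1\in[2\tau,3\tau]$ at which $\mathbb E\|H^t\|_{N_t}\lesssim\tau s$. Call a point *overloaded* if $y^{t_0}(A_p)>3$. By Lemmas 2.5 and 4.2 and Markov's inequality, we can fix a history up to $t_0$ with the following properties.

- For $t\in\{t_0,t_1\}$, conditionally on this history,
$$\mathbb E\|H^t\|_{N_t}\lesssim\tau s,\qquad\mathbb E\,\pi(N\setminus N_t)\lesssim\tau.\tag{5.1}$$
- The overloaded points have total weight $O(s)$.
- The points with $\rho_p(t_0)<1$ have total weight $O(\tau)$.

All expectations below are conditional on this history. We write $H=H^{t_0}$ and $\hat z_p=\hat z_p(t_0)$.

### 5.1. *Structure at the first time*

Call a pair $(i,j)$ *large* if $H_{ij}>s$. Here $i=j$ is allowed.

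**Lemma 5.2.** *There is a set $U\subseteq N_{t_0}$ with $\pi(N\setminus U)\lesssim\tau$ on which the following hold.*

*(i) $H\preceq Y+sI$ for a kernel $Y\succeq0$ with $Y_{ii}\le s$ and $\operatorname{Tr}Y\lesssim\tau s$.*

*(ii) For every $i\in U$, we have $\sum_{j\in U:\,(i,j)\text{ large}}x_jH_{ij}\le s$.*

**Proof.** We work on $N_{t_0}$. Every kernel with $0\preceq X\preceq I$ and $X_{ii}\le1$ is admissible. By (5.1) and semidefinite duality, $H\preceq Y+D$, where $Y\succeq0$, the operator $D$ is multiplication by numbers $D_i\ge0$, and
$$\operatorname{Tr}Y+\sum_i\pi_iD_i\lesssim\tau s.$$
Delete the elements with $D_i>s$ or $Y_{ii}>s$. They have $\pi$-measure $O(\tau)$, and (i) holds on the rest.

For (ii), apply Lemma 5.1 with $a=1$ to the indicator $S$ of the large pairs. The kernel $X_{ij}=d_iS_{ij}d_j$ is admissible by Schur's test, so $\langle H,X\rangle\lesssim\tau s$. Since $\langle H,X\rangle\ge s\,\pi\{i:d_i<1\}$, we may delete the elements with $d_i<1$. Among the remaining elements, the sum of $\pi_ix_jH_{ij}$ over large pairs is $O(\tau s)$. So those violating (ii) have measure $O(\tau)$, and we delete them too. □

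From now on all kernels are restricted to $U$. Let $U_b=\{i\in U:b_i=b\}$. By (i),
$$(\chi_A,H\chi_A)\le3s\,x(A)\qquad(A\subseteq U_b,\ x(A)\le2).\tag{5.2}$$
Let $\Pi$ be the spectral projection of $Y$ for the eigenvalues greater than $s$. Then $s\operatorname{Tr}\Pi\le\operatorname{Tr}Y$. Hence
$$\|(I-\Pi)H(I-\Pi)\|\le2s,\qquad\operatorname{Tr}(\Pi'H)\lesssim\tau s\tag{5.3}$$
for every orthogonal projection kernel $\Pi'$ with $\operatorname{Tr}\Pi'\le\operatorname{Tr}\Pi$.

By (2.2), the kernel with entries $Q^{t_0}_{ij}/(x_ix_j)$ lies between $0$ and $2I$ and has diagonal entries at most $4$. Pairing it with (i) gives
$$\sum_b\sum_pw_p\hat z_p\,Q^{t_0}[A_p\cap U_b]\lesssim s.\tag{5.4}$$

For $i,j,l\in U_b$, let $T_{ijl}=b^{-1}\sum_pw_p\hat z_p$, where the sum is over the points that are not overloaded and have $i,j,l\in A_p$. Then
$$T_{ijl}\le H_{ij},\qquad\sum_ix_iT_{ijl}\le2H_{jl}.\tag{5.5}$$
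Call a triple in one set $U_b$ *regular* if none of its pairs is large, and put
$$S_{ij}=\sum_{l:\,(i,j,l)\text{ regular}}x_lT_{ijl}^2.$$
Fix $d$ as in Lemma 5.1 for this $S$ and $a=\gamma^2$. The next lemma is the only place where the bound $m$ on the number of supports is used.

**Lemma 5.3.** $\sum_{i,j}\pi_ix_jd_id_jS_{ij}\gtrsim\gamma^2$.

**Proof.** Let $c_1$ be a small absolute constant. If $\pi\{i:d_i<1\}\ge c_1$, we are done. Otherwise $U'=\{i\in U:d_i=1\}$ satisfies $\pi(N\setminus U')\le c_1+O(\tau)$.

In each group $g$, keep the points that are not overloaded and have $\rho_p(t_0)=1$, and ignore groups with no such point. Let $w_g$ be the total weight of the kept points and $A_g$ the smallest of their sets. Then $\sum_gw_g\ge1/2$ and $x(A_g)\ge1/2$. For $i,j,l\in U_b$,
$$T_{ijl}^2\gtrsim\sum_{g:\ i,j,l\in A_g}(w_g/b)^2.$$

Sum this lower bound over triples in $U'\cap U_b$, with weights $b\,x_ix_jx_l$, and then over $b$. By (5.2), $(w_g/b)\,x(A_g\cap U_b)\lesssim s$. So the irregular triples contribute at most a constant times $s\sum_{(i,j)\text{ large}}\pi_ix_jH_{ij}\lesssim s^2$. Writing $x_{g,b}=x(A_g\cap U'\cap U_b)$, we obtain
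$$\sum_{i,j\in U'}\pi_ix_jS_{ij}\gtrsim\sum_gw_g^2\sum_b\frac{x_{g,b}^3}b-O(s^2).\tag{5.6}$$

Let $C_2$ be a large constant, and put $\xi_g=\sum_{b\le C_2mw_g}x_{g,b}$. Each element lies in at most $m$ of the sets $A_g$. So (4.2) gives
$$\sum_gw_g\xi_g\ge\frac14-O\big(\pi(N\setminus U')\big)-\frac{\pi(N)}{C_2}\ge\frac18.$$
Since $b$ ranges over powers of two, Hölder's inequality gives
$$\xi_g^3\le\Big(\sum_{b\le C_2mw_g}\sqrt b\Big)^2\sum_b\frac{x_{g,b}^3}b\lesssim mw_g\sum_b\frac{x_{g,b}^3}b.$$
Also $\sum_gw_g\xi_g^3\gtrsim1$ by Jensen's inequality. The main term of (5.6) is therefore $\Omega(1/m)=\Omega(\gamma^2)$, while $s^2=\tau^2\gamma^2$. □

### 5.2. *A martingale decomposition*

Put $t=t_1-t_0\in[\tau,3\tau]$. For a fixed block, expose the revelations during $(t_0,t_1]$ in two stages. First expose all those outside $U_b$. Then expose those in $U_b$ in time order, with a clock $r\in[0,t]$.

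The second stage is the process of Section 2.3 with $J=U_b$. Let $\tilde y^r$ be its marginal vector. For $A\subseteq U_b$, the martingale $e^r\tilde y^r(A)$ ends at $e^ty^{t_1}(A)$. Apply Lemma 2.5 to the original process from time $t_0$, and use Jensen's inequality. This gives
$$\mathbb E\,e^r\tilde y^r(A)=y^{t_0}(A),\qquad\operatorname{Var}\big(e^r\tilde y^r(A)\big)\lesssim\tau\,Q^{t_0}[A].\tag{5.7}$$
In particular, for $l\in U_b$ we have $\mathbb E(\tilde y^r_l)^2\lesssim x_l^2$, and $\tilde y^r_l\ge x_l/8$ with probability $1-O(\tau)$. Let $M_l(r)$ be the indicator that $l$ has been revealed by clock time $r$, minus $\int_0^r\tilde y_l$. These are martingales with no common jumps.

Write $\hat z_p(t_1)=o_p\varrho_p(t)$. Here $o_p\lesssim\hat z_p$ is determined by the first stage, and $\varrho_p(r)$ starts at $1$ and is halved whenever an element of $A_p\cap U_b$ is revealed. Put
$$k_p(r)=\exp\Big(-\tfrac12\,y^{t_0}(A_p\cap U_b)\,(e^{-r}-e^{-t})\Big),\qquad\alpha_p(r)=\tfrac12\,o_p\,\varrho_p(r-)\,k_p(r).$$
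The product rule for $\varrho_pk_p$ gives
$$\hat z_p(t_1)=o_pk_p(0)-\zeta_p-\eta_p,\tag{5.8}$$
where
$$\zeta_p=\sum_{l\in A_p\cap U_b}\int_0^t\alpha_p\,dM_l,\qquad\eta_p=\int_0^t\alpha_p\,\big(\tilde y^r-e^{-r}y^{t_0}\big)(A_p\cap U_b)\,dr.$$
For an overloaded point, we instead set $\zeta_p=0$ and define $\eta_p$ by (5.8). Then $|\eta_p|\lesssim\hat z_p$.

The coefficients $\zeta,\eta$ depend on the block. We form $W[\zeta]$ and $W[\eta]$ block by block. Thus
$$W[\zeta]_{ij}=\sum_{l\in U_b}\int_0^tT^r_{ijl}\,dM_l,$$
where $T^r$ is defined like $T$ with $\alpha_p(r)$ in place of $\hat z_p$. In particular $0\le T^r_{ijl}\lesssim T_{ijl}$. Let $V_{ij}$ be the same sum restricted to regular triples, and put $Z_{ij}=\sqrt{d_id_j}\,V_{ij}$.

**Lemma 5.4.** *Each of the following has expectation $O(s^2)$:*
$$\|(I-\Pi)W[\eta]\|_2^2,\qquad\|\Pi W[\zeta]\|_2^2,\qquad\sum_{(i,j)\text{ not large}}\pi_ix_j\big(W[\zeta]_{ij}-V_{ij}\big)^2.$$

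**Proof.** On a block, put $e_p=\chi_{A_p\cap U_b}$ and $\bar w_p=w_p\hat z_p/b$. Let $F$ be the operator with columns $\sqrt{\bar w_p}\,e_p$. Then $H=FF^*$ and $W[\eta]=F\operatorname{diag}(\eta_p/\hat z_p)F^*$. By (5.3), the first quantity is at most
$$2s\sum_b\sum_pw_p\,\frac{\eta_p^2}{\hat z_p}\,x(A_p\cap U_b).$$
Its mean is $O(s^2)$ by (5.7), (5.4), and the bound on the weight of overloaded points.

For the second quantity, use the martingale isometry, the bound $\mathbb E\tilde y^r_l\lesssim x_l$, and the inequality $2|(\Pi e_p,\Pi e_{p'})|\le\|\Pi e_p\|^2+\|\Pi e_{p'}\|^2$. The mean contribution of a block is at most a constant times
$$b\sum_{p,p'}\bar w_p\bar w_{p'}\|\Pi e_p\|^2(e_p,e_{p'})^2=b\sum_p\bar w_p\|\Pi e_p\|^2\,(e_p,He_p).$$
By (5.2) and (5.3), the total is $O(s\operatorname{Tr}(\Pi H))=O(s^2)$.

The mean of the third quantity is at most a constant times $\sum\pi_ix_jx_lT_{ijl}^2$, summed over the irregular triples in which $(i,j)$ is not large. For these triples $T_{ijl}\le s$, and $(i,l)$ or $(j,l)$ is large. Now use (5.5) and Lemma 5.2(ii). □

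**Lemma 5.5.** *We have $\tau\gamma^2\lesssim\mathbb E\|Z\|_2^2\lesssim\tau\gamma^2$. For every $i\in U$, we have $\mathbb E\|Z_i\|^4\lesssim\tau^2\gamma^4$.*

**Proof.** Suppose that $p$ is not overloaded. With probability $1-O(\tau)$, no element of $A_p$ is revealed during $(t_0,t_1]$, and then $\alpha_p(r)\gtrsim\hat z_p$. By Markov's inequality, $T^r_{ijl}\gtrsim T_{ijl}$ with probability $1-O(\tau)$. Together with (5.7), this shows that $\mathbb E[\tilde y^r_l(T^r_{ijl})^2]$ is within constant factors of $x_lT_{ijl}^2$. The first assertion follows from the martingale isometry, Lemma 5.3, and the choice of $d$.

The row $Z_i$ is the final value of a martingale in a Hilbert space. By (5.5) and regularity, its jumps have norm $O(s)$. Its predictable quadratic variation is at most $\int_0^t\sum_l\tilde y^r_la_l\,dr$, for deterministic $a_l\ge0$ with $\sum_lx_la_l\lesssim\gamma^2$. By Minkowski's inequality, this variation has second moment $O(\tau^2\gamma^4)$.

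The Burkholder–Rosenthal inequality [16] bounds the fourth moment of such a martingale by a constant times the sum of this second moment and the fourth power of the jump bound. So $\mathbb E\|Z_i\|^4\lesssim\tau^2\gamma^4+s^4$. □

### 5.3. *Proof of Theorem 4.1*

For each block separately, keep its first stage and resample its second stage. Then sample the rest of the procedure conditionally on these revelations. Assemble the resulting blocks into $H'$, $N'$, $\zeta'$, $V'$ and $Z'$.

Each block of $(H',N')$ has the same law as the corresponding block of $(H^{t_1},N_{t_1})$. By additivity over blocks, (5.1) also holds for $(H',N')$. Put $D=H'-H^{t_1}$ on $U$. If $X$ is any random admissible kernel supported on $U\cap N_{t_1}\cap N'$, then
$$\mathbb E\langle D,X\rangle\lesssim\tau s=\tau^2\gamma.\tag{5.9}$$
We construct an $X$ that violates this bound.

On each block, $D=F\Theta F^*$ with $\Theta$ diagonal and $\|\Theta\|\lesssim1$. In particular $|D_{ij}|\lesssim H_{ij}$. Let $D^0=(I-\Pi)D(I-\Pi)$. Then
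$$\|D^0\|\lesssim s,\qquad\|D-D^0\|_1\lesssim\tau s.\tag{5.10}$$
The first bound follows from (5.3). For the second, let $\Pi'$ project onto the row space of $\Pi D$. Then $\operatorname{Tr}\Pi'\le\operatorname{Tr}\Pi$, and (5.3) gives
$$\|D-D^0\|_1\le2\|\Pi D\Pi'\|_1\lesssim\sqrt{\operatorname{Tr}(\Pi H)\operatorname{Tr}(\Pi'H)}\lesssim\tau s.$$

Let $K_{ij}=0$ on large pairs and $K_{ij}=\sqrt{d_id_j}\,D^0_{ij}$ otherwise. Put $\bar Z=Z-Z'$. The terms $o_pk_p(0)$ of (5.8) cancel in $D$, so Lemma 5.4 gives
$$\mathbb E\|K-\bar Z\|_2^2\lesssim s^2.\tag{5.11}$$
Given the first stage of a block, $Z$ and $Z'$ are independent and centered on that block. Hence Lemma 5.5 also holds for $\bar Z$.

Let $|D-D^0|$ denote the operator absolute value, and define
$$U^*=\big\{i\in U\cap N_{t_1}\cap N':\ |D-D^0|_{ii}\le s,\ \ \|K_i\|\le\gamma\big\}.$$
By (5.1), (5.10), (5.11), Lemma 5.5 and Markov's inequality, $\mathbb E\,\pi(U\setminus U^*)\lesssim\tau$. Let $K^\circ$ be the restriction of $K$ to $U^*\times U^*$, and put $X=K^\circ/\gamma$.

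We check that $X$ is admissible. Every symmetric kernel $E$ satisfies $E_{ij}^2\le|E|_{ii}|E|_{jj}$. So $|D^0_{ij}|\lesssim H_{ij}+s$ on $U^*$, and the entries of $K^\circ$ are $O(s)$. The part of $D^0$ on large pairs in $U^*$ has entries $O(H_{ij})$. It therefore has operator norm $O(s)$, by Lemma 5.2(ii) and Schur's test. With (5.10), this gives $\|K^\circ\|\lesssim s=\tau\gamma$. The rows of $K^\circ$ have norm at most $\gamma$. Thus $X$ is admissible when $\tau$ is small.

By the Cauchy–Schwarz inequality and Lemma 5.5,
$$\mathbb E\sum_{i\in U\setminus U^*}\pi_i\|\bar Z_i\|^2\lesssim\tau^{3/2}\gamma^2.$$
Together with (5.11) and Lemma 5.5, this yields
$$\mathbb E\|K^\circ\|_2^2\ge\tfrac12\,\mathbb E\|\bar Z\|_2^2-O(\tau^{3/2}\gamma^2)-O(s^2)\gtrsim\tau\gamma^2.$$
Since $D^0_{ij}K_{ij}\ge K_{ij}^2$, we conclude that
$$\mathbb E\langle D,X\rangle\ge\frac{\mathbb E\|K^\circ\|_2^2}\gamma-\mathbb E\|D-D^0\|_1\gtrsim\tau\gamma.$$
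For a sufficiently small absolute constant $\tau$, this contradicts (5.9). So (4.1) is false. □

## 6. The Approximation Algorithms

### 6.1. *Proof of Theorem 1.2*

Compute a solution $x$ of (RP) of value $\omega\ge(1-\eta)\mathrm{REL}$, where $\eta$ is a small multiple of $\beta$ [18, Theorem 1.3]. For each $k$, compute a distribution of polynomial support attaining $\overline f_k(x)$. The ellipsoid method [12] does this, because dual separation is the maximization of an M$^\natural$-concave function. Put
$$\sigma=\sum_kG_{f_k}(x)-(1-1/e)\omega.$$

The first solution is the pipage rounding of $x$. Its expected value is at least
$$(1-1/e)\omega+\sigma.$$

For the second solution, apply Theorem 3.1 to every $f_k$. Each $k$ splits an interval of length $x_i$ into the copies of $i$. Take the common refinement of these splittings, which has polynomial size, and make its pieces parallel elements of the matroid. Their masses form a point of the new matroid polytope.

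Each piece lies in at most $m$ of the unit-demand supports, and each support has mass at most one. Apply Theorem 4.1 and project the output to $N$. By Theorem 3.1(ii) and (iii), its expected value is at least
$$(1-1/e+\beta)\omega-C_3\sigma$$
for an absolute constant $C_3$.

Return the better solution. Averaging the two bounds with weights $C_3$ and $1$ shows that its expected value is at least $\big(1-1/e+\beta/(C_3+1)\big)\omega$. □

### 6.2. *Precision and running time*

We described the algorithm with exact expectations and exact sampling. Since $\beta$ is inverse polynomial in $m$, inverse polynomial accuracy suffices, at the price of a constant factor in the gain.

In Section 3, the numbers $w_j$, $d(i,j)$ and $\tilde f(j)$ are means of samplable variables bounded by $2\max_if(\{i\})\le2\,\mathrm{REL}$. We estimate them by sampling and compute the matchings from the estimates. We then lower each coefficient of $c$ by the error bound. With high probability this preserves Theorem 3.1(ii), and it changes (iii) by an inverse polynomial fraction of REL.

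In Section 4, the total event rate is at most twice the size of the ground set. Theorem 2.2 lets us sample from $\mu_x$, from $\mu_v$, and from $\mu_x$ conditioned on the revealed set. Conditioning on a prefix of the sampled base at most doubles the expected total variation error. These samples estimate $y$, and a uniform hidden element of a fresh sample selects the compensating move.

It suffices to solve (4.3) within a small additive error, since this adds only $O(\beta)$ to (4.4). The constraints on $2\Delta$ describe an intersection of two base polyhedra. By the integrality of such intersections, $2\Delta$ can be taken on any sufficiently fine rational grid containing $v$. Thus all encoding lengths stay polynomial.

### 6.3. *Proof of Theorem 1.4*

We use the reduction of [18, Section 5]. By [18, Theorem 1.5], we can compute a $(1-\eta)$-approximate maximizer $x^*$ of $\sum_k\overline h_k$ over the convex hull of $P$. On the set of fractional coordinates of $x^*$, define
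$$f_k(X)=h_k(\lfloor x^*\rfloor+\chi_X)-h_k(\lfloor x^*\rfloor).$$
These functions are nondecreasing and M$^\natural$-concave. The sets $X$ with $\lfloor x^*\rfloor+\chi_X\in P$ form a matroid whose polytope contains $x^*-\lfloor x^*\rfloor$. By [18, Eq. (5.2)],
$$\sum_k\overline h_k(x^*)=\sum_kh_k(\lfloor x^*\rfloor)+\sum_k\overline f_k(x^*-\lfloor x^*\rfloor).$$

Let $X$ be the output of Theorem 1.2 on this instance. That theorem compares with the relaxation, so $\lfloor x^*\rfloor+\chi_X$ has expected value at least $(1-1/e+c\kappa_m)\sum_k\overline h_k(x^*)$. Take $\eta=c\kappa_m/2$. □

## 7. Hardness of Approximation

We prove Theorem 1.3. A Label Cover instance consists of a biregular bipartite graph on $U\cup V$, alphabets $\Sigma,\Sigma'$, and a map $p_{uv}:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $uv$ if $p_{uv}$ sends the label of $u$ to that of $v$. For every fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish satisfiable instances from those in which at most an $\eta$ fraction of the edges can be satisfied, with alphabets of size $\eta^{-O(1)}$ [11,17].

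Let $D=\lfloor c'\sqrt{m/\log m}\rfloor$ for a small constant $c'$, and take $\eta=D^{-2}$. We may assume that $D\ge2$, since otherwise the ratio in the theorem exceeds $1$ for large $C$.

A *test* consists of a vertex $v\in V$, a sequence $u_1,\dots,u_D$ of its neighbors, and a map $\varphi:\Sigma'\to\mathbb Z_D$. It has $D$ *slots*, and slot $i$ belongs to $u_i$. List all tests with equal multiplicity, so that every $u\in U$ has the same number $L\ge D^3$ of slots. Put $r=L|U|$. There are $r/D$ tests in the list.

The ground set is $U\times[L]\times\Sigma$. The constraint allows at most one label for each copy $(u,l)$. Independently for each $k\in[m]$ and $u\in U$, choose a uniform bijection between the copies of $u$ and its slots. If $(u,l)$ occupies slot $i$ of a test, then $(u,l,a)$ covers the pair consisting of that test and the residue
$$\varphi(p_{uv}(a))+i\pmod D.$$
Let $f_k(S)$ be the number of pairs covered by $S$. Each element covers exactly one pair, so $f_k$ is the rank function of a partition matroid.

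If the instance is satisfiable, give each copy the label of its vertex. Every test then has all $D$ residues covered, and the value is $mr$.

Suppose instead that at most an $\eta$ fraction of the edges can be satisfied. Fix a base $S$, and consider a uniform test and random bijections. Up to total variation distance $D^2/L\le1/D$, its slots receive independent uniform copies of their vertices.

Given $v$, the projected labels are then independent and identically distributed. Two of them agree with probability at most that of the most likely label. Averaged over $v$, this is at most $\eta$. When all projected labels are distinct, the residues are independent and uniform. So the expected number of covered residues is at most
$$D\big(1-(1-1/D)^D\big)+D^2\eta+1=(1-1/e)D+O(1),$$
where each repeated label is charged one residue. Hence $\mathbb Ef(S)\le(1-1/e+O(1/D))\,mr$.

A transposition in one bijection changes $f(S)$ by at most $2$. Expose the $mr$ assignments one at a time. By Azuma's inequality, $f(S)$ exceeds its mean by $mr/D$ with probability at most $\exp(-mr/(8D^2))$.

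There are $|\Sigma|^r=\exp(O(r\log D))$ bases. So, for small $c'$, with probability at least $0.9$ every base has value at most $(1-1/e+O(1/D))\,mr$. An algorithm with the ratio in Theorem 1.3, repeated a constant number of times depending on $m$, would distinguish the two cases. This would give NP $\subseteq$ BPP. □
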